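# Heavy-Tailed Geometric Ensembles: The Threshold for $O(1/t)$ Convergence in Monotone Variational Inequalities on Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirror descent can cycle on a monotone variational inequality, and the extragradient correction gives only a $t^{-1/2}$ last-iterate rate. We show that diversity of constant learning rates gives the rate $1/t$. We study countable ensembles of mirror descent flows that are reflected at the boundary and respond to the operator at their weighted average. The regularizers are smooth and strongly convex, all but finitely many are quadratic, and a summability condition keeps the mean learning rate finite. Suppose the members with rate at least $s$ have weight at least of order $s^{-\alpha}$, where $\alpha<2$. Then, on any polytope, the gap at time $t$ is at most $C/t$, with one constant for all continuous monotone operators. The same rate holds on any compact convex set that has a solution in its interior. The index $2$ is the threshold: for quadratic regularizers and tails of order $s^{-\alpha}$, $\alpha\ne2$, the worst-case settling time over $1$-Lipschitz monotone operators on a polytope of dimension at least two is $\Theta(\varepsilon^{-\max\{1,\alpha-1\}})$. For Lipschitz operators and $1<\alpha<3/2$, an ensemble of Euclidean extragradient learners with a small constant mean step attains the rate $1/t$ in discrete time.

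## I. Introduction

Monotone variational inequalities (VIs) describe equilibria of zero-sum games, congestion models and many other multi-agent systems. Their basic learning rule, mirror descent, need not converge [2]. The extragradient method [3] converges, but its last iterate has worst-case error of order $t^{-1/2}$ [4], [5]. The rate $1/t$ is obtained by adding an anchor or a momentum term with time-varying coefficients [6]–[8]. Time-varying negative step sizes make gradient descent-ascent converge on convex-concave problems [9], but they use the saddle structure. In continuous time, the Brown–von Neumann dynamics has rate $1/t$ in zero-sum games [10], but it is not a gradient rule.

Chen, Kizilkale and Arcak [1] unify several stabilizing corrections as Target Mirror Descent. They ask whether combining geometries can improve behavior, and introduce *geometric ensembles*, whose members use different mirror maps and share the feedback evaluated at their average. They prove that such an ensemble is a single learner with a synthesized mirror map. Without a target correction it can therefore still cycle. They leave acceleration to a future non-autonomous theory. Portfolios of mirror maps also appear in online learning [11], where a master algorithm reweights the members to match the best one.

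We show that an autonomous ensemble with fixed weights can do better than any of its members alone. We modify the ensemble of [1] in two ways. Each member discards the part of its update that points out of the feasible set, as projected gradient descent does. In addition, the learning rates have a heavy tail.

Our contributions are the following. The precise conditions are listed in Section III-A.

- With a tail of index $\alpha<2$ and no target correction, the gap and the speed of the ensemble state are $O(1/t)$ (Theorem 1). This holds on every polytope, uniformly over continuous monotone operators. With an interior solution it holds on any compact convex set, with no dependence on the dimension. The heavy tail may carry arbitrarily little weight, and finitely many members may have non-quadratic geometries.
- For quadratic geometries and Lipschitz operators on a polytope, we determine the worst-case settling time for a general tail, up to logarithms. For power tails of index other than $2$ we determine it up to constants (Theorem 2). We also show that the constant in Theorem 1 cannot depend on the feasible set through its diameter alone (Proposition 1).
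- On the same domains, a heavy-tailed ensemble of constant-step extragradient learners has last-iterate rate $O(1/t)$ for Lipschitz monotone operators (Theorem 3). It uses two operator evaluations per round, and $O(\log T)$ members suffice for $T$ rounds.

The damping mechanism is known in mechanics. A Euclidean member is a stop operator, a weighted sum of stops is a Prandtl–Ishlinskii operator, and such operators damp elastoplastic oscillations [12]. The bound $|\dot x(t)|\le C/t$ is classical for convex gradient flows [13] and false for general monotone flows. Our main tool is an inequality that converts the dissipation between time-shifted copies of the trajectory into a bound on the gap, one time scale at a time.

Section II gives preliminaries. Section III defines the ensemble and proves the $1/t$ rate. Section IV treats sharpness, and Section V treats discrete time.

*Notation:* $|\cdot|$ is the Euclidean norm, $B(p,r)$ a closed ball, $P_{\mathcal X}$ the projection, and $\mathcal N_{\mathcal X}(x)$ the normal cone. The smallest face of a polyhedron $\mathcal P$ containing $x$ is $\operatorname{face}_{\mathcal P}(x)$. We write $a\asymp b$ if $a/b$ lies between two positive constants.

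## II. Preliminaries

Throughout, $\mathcal X\subset\mathbb R^n$ is compact and convex with diameter $d$. We work in its affine hull, so that it has nonempty interior.

### A. Mirror Descent

The Bregman divergence of $h$ is $D_h(u,x)=h(u)-h(x)-\langle\nabla h(x),u-x\rangle$. Given a signal $g(t)$, *reflected* mirror descent with rate $\eta$ is
$$\tfrac{d}{dt}\nabla h(x)\in-\eta\,\big(g+\mathcal N_{\mathcal X}(x)\big);$$
compare [14]. For $h=\frac12|\cdot|^2$ this is projected gradient flow. It agrees with the dual formulation in [1] until the boundary is reached.

### B. Variational Inequalities

Let $F:\mathcal X\to\mathbb R^n$ be continuous and monotone, that is, $\langle F(x)-F(y),x-y\rangle\ge0$. We measure error by
$$\operatorname{Gap}(x)=\max_{u\in\mathcal X}\langle F(x),x-u\rangle .$$
The solutions of the VI are the zeros of this function, and one exists by compactness. Fix a solution $x^*$. By monotonicity, $\langle F(x),x-x^*\rangle\ge0$ on $\mathcal X$. Define
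$$\sigma(p)=\max_{u\in\mathcal X}\langle p,u-x^*\rangle .$$
This function is nonnegative, sublinear and $d$-Lipschitz. If $\nu\in\mathcal N_{\mathcal X}(x)$, then $\sigma(\nu)=\langle\nu,x-x^*\rangle$.

## III. Reflected Geometric Ensembles

### A. Ensemble dynamics

An ensemble has at most countably many members. Member $i$ has a weight $w_i>0$, a rate $\eta_i\ge1$ and a regularizer $h_i$, with $\sum_iw_i=1$. The dynamics is
$$\tfrac{d}{dt}\nabla h_i(x^i)=-\eta_i(g+\nu^i),\qquad \nu^i\in\mathcal N_{\mathcal X}(x^i),\qquad g=F(x),\qquad x=\sum_iw_ix^i. \tag{1}$$
We always assume the following.

- **[C1]** $\Sigma:=\sum_i\sqrt{w_i\eta_i}<\infty$. In particular, $\bar\eta:=\sum_iw_i\eta_i\le\Sigma^2$.
- **[C2]** For some $\beta\ge1$, each Hessian $H_i=\nabla^2h_i$ is $\beta$-Lipschitz on $\mathcal X$ and satisfies $\mathrm{Id}\preceq H_i\preceq\beta\,\mathrm{Id}$.
- **[C3]** All but finitely many $h_i$ are quadratic.

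The ensemble is *flat* if every $h_i$ is quadratic. Its *tail* is
$$W(s)=\sum_{i:\,\eta_i\ge s}w_i .$$
Since $\bar\eta<\infty$, we have $sW(s)\to0$. The basic example is $\eta_i=2^i$ and $w_i\propto2^{-\alpha i}$ with $\alpha>1$. It satisfies [C1], and $W(s)\asymp s^{-\alpha}$.

Our upper bounds need one of two conditions on the domain.

- **[D1]** $\mathcal X$ is a polytope.
- **[D2]** $B(x^*,r)\subset\mathcal X$ for some $r>0$.

Constants may depend on the weights, the rates, $\beta$ and the set of non-quadratic members. They may also depend on $\mathcal X$ under [D1], or on $d$ and $r$ under [D2]. They do not otherwise depend on $F$, the dimension or the initial states.

A *trajectory* is a family of Lipschitz curves $x^i$ in $\mathcal X$ satisfying (1) almost everywhere. Trajectories exist from all initial states. Indeed, explicit mirror steps have equi-Lipschitz interpolants for each member, and a diagonal Arzelà–Ascoli limit satisfies (1) because $\mathcal N_{\mathcal X}$ is maximal monotone.

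Call $t>0$ *regular* if every $x^i$ is differentiable at $t$ and (1) holds there. At such a time $\langle\nu^i,\dot x^i\rangle=0$, since $t'\mapsto\langle\nu^i(t),x^i(t')\rangle$ is maximal at $t'=t$. Hence $|\dot x^i|\le\eta_i|g|$ and $|\nu^i|\le(1+\beta)|g|$. These bounds justify the termwise operations below. They also give $|\dot x|\le\bar\eta|F(x)|$, so our rates do not come from speeding up time.

For $\mathbf x=(x^i)_i$, define a norm, a speed and a length by
$$\|\mathbf x\|^2=\sum_i\frac{w_i}{\eta_i}|x^i|^2,\qquad v=\|\dot{\mathbf x}\|,\qquad \ell(I)=\int_Iv .$$
From (1), $\langle g,x^i-u\rangle\le\beta d\,|\dot x^i|/\eta_i$ for $u\in\mathcal X$. Cauchy–Schwarz then gives, at regular times,
$$\operatorname{Gap}(x)\le\beta d\,v,\qquad |\dot x|\le\sqrt{\bar\eta}\,v. \tag{2}$$

Put $R=\beta d^2$. We have $0\le D_{h_i}\le R$ and
$$\tfrac{d}{dt}D_{h_i}(u,x^i)=-\eta_i\langle g+\nu^i,x^i-u\rangle. \tag{3}$$
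Thus, for every interval $I$ and every $u\in\mathcal X$,
$$\int_I\langle g,x^i-u\rangle\le R. \tag{4}$$
Now average over the members and use $\langle g,x-x^*\rangle\ge0$. From (4), and from (3) with $u=x^*$, respectively, we obtain
$$\sigma\Big(-\int_Ig\Big)\le R,\qquad \int_0^\infty\sum_iw_i\,\sigma(\nu^i)\le R. \tag{5}$$

### B. Length of curves in a polytope

We first show that a member cannot travel far unless the signal offers it a gain. The next two lemmas are similar in spirit to the bound of Güntürk and Thao [15] on the length of sequences of projections. Their proofs use two observations.

**(O1)** Let $\mathcal P$ be a polyhedron with tangent cone $\mathcal K_p$ at $p$. Choose $\rho$ so that $\mathcal P$ and $p+\mathcal K_p$ agree on $B(p,2\rho)$. Suppose $x\in\mathcal P\cap B(p,\rho)$, $u\in\operatorname{face}_{\mathcal K_p}(x-p)$ and $|u|\le1$. Then $x+\rho u\in\operatorname{face}_{\mathcal P}(x)$, because $x+\rho u$ and $x-\epsilon u$ both lie in $\mathcal P$ for small $\epsilon>0$.

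**(O2)** Suppose arcs in $B(p,\rho)$ have length at most $C_p(|x_{\rm start}-p|+\int\chi)$, where $C_p\ge1$ and $\chi$ is a cost per unit time. An arc of length $\rho/2$ that starts within $\rho/(4C_p)$ of $p$ stays in this ball. The first term accounts for at most half of its length, so its length is at most $2C_p\int\chi$.

**Lemma 1.** *For each polyhedral cone $\mathcal K$ there is $C_{\mathcal K}$ such that every Lipschitz curve $x:[a,b]\to\mathcal K$ satisfies*
$$\int|\dot x|\le C_{\mathcal K}\Big(|x(a)|+\int\gamma_{\mathcal K}\Big),\qquad \gamma_{\mathcal K}=\max\{\langle\dot x,u\rangle:u\in\operatorname{face}_{\mathcal K}(x),\ |u|\le1\}.$$

*Proof.* We use induction on $\dim\mathcal K$. The case $\mathcal K=\{0\}$ is trivial.

If $\mathcal K$ contains a line $\mathbb Re$ with $|e|=1$, write $\mathcal K=\mathbb Re\oplus\mathcal K'$ orthogonally. Every face contains this line. Thus $|\langle\dot x,e\rangle|\le\gamma_{\mathcal K}$, and the projected curve has $\gamma_{\mathcal K'}\le\gamma_{\mathcal K}$. The induction hypothesis gives the claim.

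For general $\mathcal K$, put $\chi=2\gamma_{\mathcal K}-\frac{d}{dt}|x|$. Since $x/|x|\in\operatorname{face}_{\mathcal K}(x)$, we have $\frac d{dt}|x|\le\gamma_{\mathcal K}$, and so $\chi\ge0$.

Let $p\in\mathcal K$ be a unit vector. Its tangent cone $\mathcal K_p$ has the same dimension as $\mathcal K$ and contains a line, so the lemma holds for $\mathcal K_p$. Take $\rho\le1/4$ as in (O1). In $B(p,\rho)$, the curve $x-p$ satisfies
$$\rho\,\gamma_{\mathcal K_p}\le(|x|+\rho)\gamma_{\mathcal K}-\langle\dot x,x\rangle\le|x|\chi\le2\chi .$$
Hence (O2) applies near $p$. Finitely many of its starting neighborhoods cover the unit sphere of $\mathcal K$. By homogeneity, a curve starting at $x_0\ne0$ either has length at most $|x_0|$, or begins with an arc whose length is at least $c|x_0|$ and at most $C\int\chi$.

On a compact interval $[a',b']$ where $x\neq0$, removing such arcs one after another terminates. The length there is at most
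$$C\int\chi+\max|x|\le C'\Big(|x(a')|+\int_{a'}^{b'}\gamma_{\mathcal K}\Big).$$
Exhaust each component of $\{x\ne0\}$ by such intervals and sum. Each component starts at time $a$ or at a zero of $x$, and $\dot x=0$ almost everywhere on $\{x=0\}$. ∎

**Lemma 2.** *Let $\mathcal X$ be a polytope, and let $H$ be a symmetric matrix field with the bounds in [C2]. Every Lipschitz curve in $\mathcal X$ satisfies*
$$\int|\dot x|\le C\Big(1+\int\gamma\Big),\qquad\gamma=\max_{u\in\operatorname{face}_{\mathcal X}(x)}\langle H(x)\dot x,u-x\rangle,$$
*where $C$ depends only on $\mathcal X$ and $\beta$.*

*Proof.* Fix $p\in\mathcal X$ and a matrix $H_0$ with $\mathrm{Id}\preceq H_0\preceq\beta\,\mathrm{Id}$. Apply Lemma 1 to $\mathcal K_p$ with the inner product of $H_0$, and call its constant $C_0$. By (O1), arcs in $B(p,\rho)$ satisfy
$$\int|\dot x|\le C_0\Big(\sqrt\beta\,|x_{\rm start}-p|+\int\frac\gamma\rho+\int|H(x)-H_0|\,|\dot x|\Big).$$
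Take $\rho\le1/(8\beta C_0)$. If $|H(x_{\rm start})-H_0|\le1/(4C_0)$, the last term contributes at most half of the left side and can be absorbed.

So (O2) applies, with $\chi=\gamma\ge0$, whenever $(x_{\rm start},H(x_{\rm start}))$ is close to $(p,H_0)$. The set of all such pairs is compact. Hence any curve splits into arcs that each have length at most $C\int\gamma$, followed by one arc of bounded length. ∎

**Lemma 3.** *Under [D1] or [D2] there is a constant $A>0$ such that, for every trajectory and every bounded interval $I$,*
$$\ell(I)\le A\Big(1+\int_I\sigma(-g)\Big).$$

*Proof.* Under [D2], $v\le\sqrt{\bar\eta}\,|g|\le\sqrt{\bar\eta}\,\sigma(-g)/r$.

Under [D1], $\nu^i$ is orthogonal to the face of $x^i$. So the quantity $\gamma$ of Lemma 2 for member $i$ is at most $\eta_i\big(\sigma(-g)+\langle g,x^i-x^*\rangle\big)$. By (4),
$$\int_I|\dot x^i|\le C\eta_i\Big(1+\int_I\sigma(-g)\Big).$$
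Now use $v\le\sum_i\sqrt{w_i/\eta_i}\,|\dot x^i|$ and [C1]. ∎

### C. Dissipation across time scales

For a lag $\lambda>0$, write $\delta f(t)=f(t+\lambda)-f(t)$. On $I=[a,b]$, define the *dissipation at lag* $\lambda\le b-a$ by
$$\Gamma(\lambda)=\int_a^{b-\lambda}\sum_iw_i\langle\delta\nu^i,\delta x^i\rangle .$$
Each summand is nonnegative, because the normal cone is monotone.

**Lemma 4.** *There is a constant $\kappa\ge0$, equal to zero for flat ensembles, such that with $Q_I=\sqrt\beta\,e^{\kappa\ell(I)}$,*
$$\Gamma(\lambda)\le Q_I^2\,\ell([a,a+\lambda])^2 .$$
*If $a$ and $b$ are regular, then also $v(b)\le Q_I\,v(a)$.*

*Proof.* Let $p^i=\nabla h_i(x^i)$ and $E=\sum_i\frac{w_i}{\eta_i}\langle\delta p^i,\delta x^i\rangle$. Then $\|\delta\mathbf x\|^2\le E\le\beta\|\delta\mathbf x\|^2$. With $H_i$ evaluated at either endpoint, $|\delta p^i-H_i\delta x^i|\le\frac\beta2|\delta x^i|^2$. Therefore
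$$\tfrac d{dt}\langle\delta p^i,\delta x^i\rangle\le2\langle\delta\dot p^i,\delta x^i\rangle+\tfrac\beta2|\delta x^i|^2\big(|\dot x^i(t)|+|\dot x^i(t+\lambda)|\big).$$
The last term is absent when $h_i$ is quadratic. Let $\kappa$ be the maximum of $\frac\beta2\sqrt{\eta_i/w_i}$ over the remaining members, or zero if there are none. Insert (1), sum over $i$, and use $\langle\delta g,\delta x\rangle\ge0$:
$$\dot E\le-2\sum_iw_i\langle\delta\nu^i,\delta x^i\rangle+\kappa\big(v(t)+v(t+\lambda)\big)E .$$
Grönwall's inequality on $[a,b-\lambda]$ gives $2\Gamma(\lambda)\le e^{2\kappa\ell(I)}E(a)$, which proves the first claim. On $[a,b]$ it gives $E(b)\le e^{2\kappa\ell([a,b+\lambda])}E(a)$. Divide by $\lambda^2$ and let $\lambda\to0$ to obtain the second. ∎

Let $I$ have length $T$, and partition it into intervals $J$ of length $\tau$. Define
$$G(\tau)=\sum_J\sigma\Big(-\int_Jg\Big).$$
This is the best gain over $x^*$ available to a comparator that may move once per interval. Since $g$ is continuous, $G(\tau)\to\int_I\sigma(-g)$ as $\tau\to0$. The next lemma bounds the advantage of moving twice as often by the dissipation of the fast members.

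**Lemma 5.** *For every $s\ge1$ with $W(s)>0$,*
$$G(\tau/2)-G(\tau)\le\frac{3RT}{s\tau}+\frac{1}{W(s)}\sup_{\lambda<\tau}\Gamma(\lambda).$$

*Proof.* Integrating (1) over any interval $J$ gives
$$\Big|\sigma\Big(-\int_Jg\Big)-\sigma\Big(\int_J\nu^i\Big)\Big|\le\frac R{\eta_i}. \tag{6}$$
Let $J$ have length $\tau$ and halves $J',J''$, and let $\bar x^i$ be the mean of $x^i$ over $J$. By sublinearity and $\bar x^i\in\mathcal X$,
$$\begin{aligned}\sigma\Big(\int_{J'}\nu^i\Big)+\sigma\Big(\int_{J''}\nu^i\Big)-\sigma\Big(\int_J\nu^i\Big)&\le\int_J\langle\nu^i,x^i-\bar x^i\rangle\\&=\frac1\tau\iint_{t<t'\text{ in }J}\langle\nu^i(t')-\nu^i(t),\,x^i(t')-x^i(t)\rangle .\end{aligned}$$
Apply (6) to the three terms on the left. Multiply by $w_i$, and sum over all $J$ and all $i$ with $\eta_i\ge s$. The double integrals contribute at most $\frac1\tau\int_0^\tau\Gamma(\lambda)\,d\lambda$. Dividing by $W(s)$ gives the claim. ∎

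### D. Convergence analysis

**Theorem 1.** *Assume [C1]–[C3], and [D1] or [D2]. Suppose $W(s)\ge c_0s^{-\alpha}$ for all $s\ge1$, where $c_0>0$ and $1<\alpha<2$. Then there is a constant $C$ such that, for continuous monotone $F$, every trajectory of (1) satisfies*
$$\operatorname{Gap}(x(t))\le\frac Ct\quad\text{for all }t>0,\qquad|\dot x(t)|\le\frac Ct\quad\text{for almost all }t>0 .$$

*Proof.* By (2) and continuity of the gap, it suffices to bound $t\,v(t)$ at regular times. Take $A$ from Lemma 3 and put $Q=\sqrt\beta\,e^{4\kappa A}$.

A *piece* is an interval $I=[a,b]$ with regular endpoints and $3A\le\ell(I)\le4A$. On a piece, Lemmas 3 and 4 give
$$\int_I\sigma(-g)\ge2,\qquad v(b)/Q\le v\le Q\,v(a)\ \text{ at regular times}. \tag{7}$$
Call the piece *steady* if $v(b)\ge v(a)/2$. We first show that there are boundedly many nonoverlapping steady pieces.

Let $I$ be a steady piece of duration $T$. By (7), $Tv(a)\le8AQ$. Lemma 4 therefore gives
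$$\Gamma(\lambda)\le Q^4\lambda^2v(a)^2\le C(\lambda/T)^2 .$$
Put $\tau_j=2^{-j}T$ and apply Lemma 5 with $s=2^{3j/(1+\alpha)}$:
$$G(\tau_{j+1})-G(\tau_j)\le C\big(2^j/s+4^{-j}s^\alpha\big)\le C\,2^{-j(2-\alpha)/(1+\alpha)}.$$
The series converges because $\alpha<2$. By (7), there is thus a constant $j_0$ such that $G(\tau_{j_0})\ge1$ on every steady piece.

Fix a member $i_0$ with $\eta_{i_0}\ge2^{j_0+1}R$. By (6) and sublinearity,
$$\int_I\sigma(\nu^{i_0})\ge G(\tau_{j_0})-2^{j_0}R/\eta_{i_0}\ge\tfrac12 .$$
By (5), a trajectory has at most $N=2R/w_{i_0}$ nonoverlapping steady pieces.

Now fix a regular time $t$. Going backward from $t$, choose $t_0<\dots<t_m=t$ so that each $[t_{k-1},t_k]$ with $1\le k\le m$ is a piece and $\ell([0,t_0])\le4A$. Set $t_{-1}=0$. Across a steady piece the speed grows by at most the factor $Q$. Across any other piece it drops by at least half. Hence
$$v(t)\le(2Q)^N2^{k-m}\,v(t_k),\qquad0\le k\le m .$$
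Lemma 4 also gives $(t_k-t_{k-1})\,v(t_k)\le4AQ$. Multiplying the display by $t_k-t_{k-1}$ and summing over $k$ yields $t\,v(t)\le8AQ(2Q)^N$. ∎

Since $c_0$ may be small, the heavy tail can be an arbitrarily small part of the population. The rest may even follow the replicator dynamics, which on its own cycles in zero-sum games with an interior equilibrium [2].

**Corollary 1.** *Let $\mathcal X$ be a product of simplices, and suppose $x^*$ has positive coordinates. Theorem 1 remains true if finitely many members use the negative entropy and start at points with positive coordinates. The constant then also depends on $x^*$ and on these starting points.*

*Proof.* By (3), $\sum_i\frac{w_i}{\eta_i}D_{h_i}(x^*,x^i)$ is nonincreasing. So the coordinates of the entropic members stay above some $\epsilon>0$. Replace the entropy by a function that agrees with it there and has Hessian $\operatorname{diag}(1/\max\{x_k,\epsilon\})$. The trajectory is unchanged, and [C2] holds with a larger $\beta$. ∎

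## IV. Sharpness

Let $\mathcal T(\varepsilon)$ be the supremum of the times $t$ at which $\operatorname{Gap}(x(t))>\varepsilon$, taken over all $1$-Lipschitz monotone operators and all trajectories. Define
$$\Psi(S)=\sup_{1\le s\le S}\frac1{s^2W(s)} .$$

**Theorem 2.** *Let $\mathcal X$ be a polytope of dimension at least two. Assume [C1]–[C3], and that the rates are unbounded. For small $\varepsilon$, with $\Lambda=\log(1/\varepsilon)$, the following hold.*

1. *$\mathcal T(\varepsilon)\ge c\,\varepsilon^{-1}\Psi(c/\varepsilon)$.*
2. *If the ensemble is flat, then $\mathcal T(\varepsilon)\le C\Lambda^3\varepsilon^{-1}\Psi(C\Lambda/\varepsilon)$.*
3. *If the ensemble is flat and $W(s)\asymp s^{-\alpha}$ with $\alpha>1$, $\alpha\ne2$, then $\mathcal T(\varepsilon)\asymp\varepsilon^{-\max\{1,\alpha-1\}}$.*

By part 1, no ensemble has a worst-case rate better than $1/t$, and this rate requires $W(s)\ge cs^{-2}$.

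*Proof.* *Lower bound.* Translate so that $B(0,r)\subset\mathcal X$. Let $\Omega$ rotate a plane $\Pi$ by a right angle and vanish on $\Pi^\perp$. Take $F(x)=\omega\Omega x$ with $0<\omega\le1$. Then $\langle g,x\rangle=0$ and $\operatorname{Gap}(x)\ge r|g|$.

Fix $s\ge s_0$, where $s_0$ is a large constant, and call member $i$ *slow* if $\eta_i<s$. Start the slow members so that
$$\nabla h_i(x^i)=\nabla h_i(0)+\eta_iz$$
for a common $z\in\Pi$ with $|z|=c_1/s$, where $c_1$ is a small constant. By [C2], this relation implies
$$\eta_i|z|/\beta\le|x^i|\le\eta_i|z|,\qquad\eta_i\langle z,x^i\rangle\ge|x^i|^2 .$$
While $|z|<r/s$, the slow members are interior, and the relation persists with $\dot z=-g\in\Pi$. Put
$$y=\sum_{\rm slow}w_ix^i,\qquad\mathcal V=\sum_{\rm slow}\frac{w_i}{\eta_i}D_{h_i}(0,x^i).$$
The bounds above give $|\Omega y|\asymp|z|$ and $\mathcal V\asymp|z|^2$. Also $|x-y|\le d\,W(s)=o(1/s)$.

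As long as $\mathcal V$ stays within a factor two of its initial value, we therefore have $|z|\le r/(2s)$ and $|g|\asymp\omega/s$. By (3),
$$|\dot{\mathcal V}|=|\langle g,x-y\rangle|\le C\omega W(s)/s .$$
Since $\mathcal V\asymp s^{-2}$, the gap stays above $c_2\omega/s$ for a time at least $c/(\omega sW(s))$. Choosing $\omega=2\varepsilon s/c_2$ gives
$$\mathcal T(\varepsilon)\ge\frac c{\varepsilon s^2W(s)}\qquad\text{for }s_0\le s\le\frac{c_2}{2\varepsilon}.$$
The values $s<s_0$ affect only the constant. This proves part 1.

*Upper bounds.* Here $\kappa=0$. Let $\bar v(t)$ be the essential supremum of $v$ on $[t,\infty)$. It is nonincreasing, and Lemma 4 gives $v\le\bar v\le\sqrt\beta\,v$ almost everywhere. For $V$ a power of two, we bound the time during which $V/2<\bar v\le V$.

Let $M$ be a large constant. Let $I$ be an interval of such times whose length $T$ is a multiple of $M/V$. Put $\tau_j=2^{-j}M/V$, and let $K$ be the least positive integer with $\tau_K\le1/M$. On $I$, the signal $g$ is $\sqrt{\bar\eta}V$-Lipschitz. Together with (5), this gives
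$$G(\tau_0)\le\frac{RTV}M,\qquad\int_I\sigma(-g)\le G(\tau_K)+\frac{d\sqrt{\bar\eta}\,TV}M .$$
By Lemma 4, $\Gamma(\lambda)\le\beta\lambda^2V^2$. Take any $\theta_j>0$ with $\sum_{j<K}\theta_j\le1$, and apply Lemma 5 with $s=2^j/\theta_j$:
$$G(\tau_{j+1})-G(\tau_j)\le\frac{3R\theta_jTV}M+\frac{\beta M^2}{4^jW(2^j/\theta_j)} .$$
Sum these bounds and insert them into Lemma 3, using $\ell(I)\ge TV/(2\sqrt\beta)$. For large $M$, the terms in $TV/M$ are absorbed, and
$$TV\le CS_K,\qquad S_K=\sum_{j=0}^{K-1}\frac1{4^jW(2^j/\theta_j)}\ge1 .$$
Thus the whole time spent with $V/2<\bar v\le V$ is at most $CS_K/V$.

By (2), the gap is at most $\varepsilon$ once $\bar v\le\varepsilon/(\beta d)$. Summing over $V$ gives
$$\mathcal T(\varepsilon)\le C\varepsilon^{-1}\max\{S_K:2^K\le C/\varepsilon\}.$$
With $\theta_j=1/K$ we have $S_K\le K^3\Psi(K2^K)$, which proves part 2. If $\alpha>2$, the choice $\theta_j=\frac12(K-j)^{-2}$ gives $S_K\le C2^{K(\alpha-2)}$. If $\alpha<2$, Theorem 1 applies. Part 1 matches both bounds, which proves part 3. ∎

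We next show that some dependence on the shape of the domain is unavoidable. A weak constant force can hold the fast members at the tip of a thin cone, where they no longer damp oscillations.

**Proposition 1.** *Fix an ensemble that satisfies [C1] and has $h_i=\frac12|\cdot|^2$ for all $i$. Then $t\operatorname{Gap}(x(t))$ is unbounded over compact convex sets in $\mathbb R^5$ of diameter at most $3$, affine monotone operators, trajectories and times.*

*Proof.* Fix $K\ge1$ and let $a>0$ be small. Put $\gamma=Ka$, $s=1/(4Ka^2)$ and $C_1=24\eta_1\bar\eta$. With $\Omega$ the planar rotation by a right angle, define
$$\mathcal X=\{(u,p,p')\in\mathbb R\times\mathbb R^2\times\mathbb R^2:\ |p|\le8\eta_1au,\ u\le1,\ |p'|\le1\},$$
$$F=(C_1a^2,\ \Omega y,\ \gamma\Omega y),\qquad y=p+\gamma p'.$$
Let $\dot z=-\Omega y$ with $|z(0)|=a$. Start member $1$ at $(u,p)=(1,\eta_1z(0))$, and all other members at $(u,p)=0$. Start the members with $\eta_i<s$ at $p'=\gamma\eta_iz(0)$.

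Consider times up to $t_1=1/(2\eta_1C_1a^2)$. As long as $a/2\le|z|\le2a$ and $|y|\le3\bar\eta a$, three properties persist:

- The vector $(C_1a^2,\Omega y)$ has nonnegative inner product with every point of the cone, so the members at its tip stay there.
- Member $1$ has $u\ge1/2$ and $p=\eta_1z$.
- The members with $\eta_i<s$ have $p'=\gamma\eta_iz$ and $|p'|\le1/2$.

Consequently $y=mz+\gamma\xi$, with a scalar $m=w_1\eta_1+o(1)$ and $|\xi|\le W(s)=o(a^2)$ as $a\to0$. Hence $\big|\frac d{dt}|z|\big|\le\gamma|\xi|=o(a^3)$. For small $a$, the assumed bounds on $z$ and $y$ therefore hold strictly until $t_1$.

Since $\langle F(x),x\rangle\ge0$, the gap at $t_1$ is at least $\gamma|y|\ge cKa^2$. So $t_1\operatorname{Gap}(x(t_1))\ge c'K$, where $c'$ does not depend on $K$. ∎

## V. Extragradient Ensembles

We now let each member take an ordinary extragradient step of constant size $\mu\eta_i$:
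$$y_t^i=P_{\mathcal X}\big(x_{t-1}^i-\mu\eta_iF(x_{t-1})\big),\qquad x_t^i=P_{\mathcal X}\big(x_{t-1}^i-\mu\eta_iF(y_t)\big), \tag{8}$$
where $x_t=\sum_iw_ix_t^i$ and $y_t=\sum_iw_iy_t^i$.

**Theorem 3.** *Assume [C1], and [D1] or [D2]. Let $F$ be monotone and $L$-Lipschitz. Let $1<\alpha<3/2$ and $1\le t_{\max}\le\infty$, and suppose $W(s)\ge c_0s^{-\alpha}$ for $1\le s\le t_{\max}^{5/4}$. There are $\mu_0,C>0$ such that, for $0<\mu\le\mu_0/L$ and all initial states,*
$$\operatorname{Gap}(x_t)\le\frac C{\mu t},\qquad1\le t\le t_{\max}.$$
*The constants depend on the ensemble only through $c_0$, $\alpha$ and an upper bound on $\Sigma$.*

*Proof.* Replace $F$ by $\mu F$, and put $q=\mu L\bar\eta$. We assume $q\le1/2$ and reduce $\mu_0$ further at the end. In the Hilbert norm $\|\cdot\|$, the operator $\mathbf F(\mathbf x)=(\eta_iF(x))_i$ is monotone and $q$-Lipschitz. Write $g_t=F(y_t)$ and
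$$x_t^i=x_{t-1}^i-\eta_i(g_t+\nu_t^i),\qquad\nu_t^i\in\mathcal N_{\mathcal X}(x_t^i),$$
with $\nu_0^i=0$. Define
$$\mathbf r_t=\big(\eta_i(F(x_t)+\nu_t^i)\big)_i,\qquad\rho_t=\|\mathbf r_t\|,\qquad v_t=\|\mathbf x_t-\mathbf x_{t-1}\|,\qquad e_t=\|\mathbf x_t-\mathbf y_t\|.$$
Then $\operatorname{Gap}(x_t)\le d\rho_t$ and $|\rho_t-v_t|\le qe_t$. In particular, $\rho_1\le2d$.

Expanding squares gives $\frac12|x_t^i-u|^2-\frac12|x_{t-1}^i-u|^2\le-\eta_i\langle g_t,x_t^i-u\rangle$. So (4) holds with sums in place of integrals and $\beta=1$. The same is true of (6) and, for even $\tau$, of Lemma 5, with unchanged proofs.

*Step 1: the residual decreases.* We recall this estimate from [5]. Put $\mathbf a=\mathbf x_{t-1}-\mathbf y_t$, $\mathbf b=\mathbf x_{t-1}-\mathbf x_t$ and $\mathbf F_t=\mathbf F(\mathbf x_t)$. The normal cone conditions at $\mathbf x_{t-1}$, $\mathbf y_t$ and $\mathbf x_t$, together with monotonicity, show that the following four quantities are nonnegative:
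$$\langle\mathbf r_{t-1}-\mathbf F_{t-1},\mathbf a\rangle,\quad\langle\mathbf a-\mathbf F_{t-1},\mathbf b-\mathbf a\rangle,\quad\langle\mathbf F_t-\mathbf r_t,\mathbf b\rangle,\quad\langle\mathbf F_{t-1}-\mathbf F_t,\mathbf b\rangle .$$
Adding them gives $\langle\mathbf r_t,\mathbf b\rangle\le\langle\mathbf r_{t-1},\mathbf a\rangle+\langle\mathbf a,\mathbf b-\mathbf a\rangle$. Complete the squares and use $\|\mathbf r_t-\mathbf b\|\le qe_t$:
$$\rho_t^2\le\rho_{t-1}^2-\tfrac34e_t^2. \tag{9}$$

Fix $T=2^k\le t_{\max}$. Let $I=\{T+1,\dots,2T\}$, $V=\rho_T$ and $U=\max\{1,TV\}$. By (9), on $I$ we have $e_t\le2V$, $v_t\le2V$ and $\sum_Ie_t\le2V\sqrt T$.

*Step 2: dissipation.* For an integer lag $1\le m<T$, monotonicity gives
$$\tfrac12\|\delta\mathbf x_t\|^2-\tfrac12\|\delta\mathbf x_{t-1}\|^2+\sum_iw_i\langle\delta\nu_t^i,\delta x_t^i\rangle\le-\langle\delta g_t,\delta x_t\rangle\le q(e_t+e_{t+m})\|\delta\mathbf x_t\|.$$
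Here $\|\delta\mathbf x_t\|\le2mV$ for $T\le t\le2T-m$. Summing,
$$\Gamma(m)\le2m^2V^2+4mV^2\sqrt T\le6U^2(m/T)^{3/2}. \tag{10}$$

*Step 3: summation over scales.* Put $\theta=2/(1+\alpha)\in(4/5,1)$ and $\tau_j=2^{-j}T$. Let $j_0=\min\{k,\lceil\frac45\log_2U\rceil\}$. Since $\langle g_t,x_t-x^*\rangle\ge-qde_t$, inequality (4) gives
$$G(\tau_{j_0})\le2^{j_0}R+qd\sum_Ie_t\le C(U^\theta+qU).$$
For $j_0\le j<k$, take $s=(2^{5j/2}/U^2)^{1/(1+\alpha)}$, which lies in $[1,T^{5/4}]$. Lemma 5 and (10) give
$$G(\tau_{j+1})-G(\tau_j)\le CU^\theta\,2^{-j(3/2-\alpha)/(1+\alpha)} .$$
Since $\alpha<3/2$, we conclude that
$$\sum_I\sigma(-g_t)=G(1)\le C(U^\theta+qU). \tag{11}$$

*Step 4: length.* We claim that
$$\sum_Iv_t\le C\Big(1+\sum_I\sigma(-g_t)+qU\Big). \tag{12}$$
Under [D2], this follows from $v_t\le\sqrt{\bar\eta}\,|g_t|$.

Under [D1], join $x_{t-1}^i$ to $x_t^i$ by the curve $\zeta\mapsto P_{\mathcal X}(x_{t-1}^i-\zeta\eta_ig_t)$, $0\le\zeta\le1$. This curve is piecewise affine. Its velocity is the projection of $-\eta_ig_t$ onto the direction space of its current face, so $\langle g_t,\cdot\rangle$ does not increase along it. In Lemma 2 we therefore have
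$$\gamma\le\eta_i\big(\sigma(-g_t)+\langle g_t,x_{t-1}^i-x^*\rangle\big).$$
For $t\ge T+2$ in $I$,
$$|g_t-g_{t-1}|\le q(e_t+v_t+e_{t-1})\le6qV .$$
By (4), the inner products for these $t$ sum to at most $R+6qdU$. The step $t=T+1$ has length at most $d$. Apply Lemma 2 to the concatenated curve, and sum over the members as in Lemma 3. This proves (12).

*Step 5: conclusion.* By (9), (11) and (12),
$$2T\rho_{2T}\le2\sum_I(v_t+qe_t)\le C_2(U^\theta+qU),$$
where $C_2$ does not depend on $q$. Choose $\mu_0$ so that $C_2q\le1/4$. Since $\theta<1$, the numbers $U_k=\max\{1,2^k\rho_{2^k}\}$ then satisfy $U_{k+1}\le U_k/2+C$. As $U_0\le1+2d$, they are bounded. Because $\rho_t$ is nonincreasing, $\rho_t\le C/t$ for all $1\le t\le t_{\max}$. Undoing the scaling of $F$ completes the proof. ∎

**Remark 1.** Take $\eta_i=2^i$ and $w_i\propto2^{-5i/4}$ for $0\le i\le\lceil\frac54\log_2t_{\max}\rceil$. This ensemble has $O(\log t_{\max})$ members, and the constants do not depend on $t_{\max}$. On a ball with a solution within half the radius of its center, $\mu=\mu_0/L$ gives $\operatorname{Gap}(x_t)=O(Ld^2/t)$ in every dimension. This matches the order of the high-dimensional lower bound for deterministic first-order methods [6]. The $t^{-1/2}$ lower bound of [4] concerns stationary linear iterations. It does not apply to (8), because the projections of the fast members are nonlinear.

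## VI. Conclusions

We showed that the distribution of learning rates determines how fast a reflected geometric ensemble solves a monotone VI. On polytopes, or with an interior solution, a tail of index below two gives a last-iterate gap of $O(1/t)$ without a target correction, an anchor or a schedule. On polytopes of dimension at least two, tails of index above two cannot achieve this rate. In discrete time, a tail of index below $3/2$ accelerates the constant-step extragradient method.

We have not optimized the constants, and those of Theorem 1 can be very large. At index exactly two, our bounds for flat ensembles differ by a factor $\log^3(1/\varepsilon)$. It also remains open whether [C1] can be weakened to a finite mean on polytopes, and whether infinitely many members may have non-quadratic geometries.
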